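\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Rm}{R_{\max}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\title{The Double Fairness Regret Bound:\\ A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double fairness learning selects the most valuable policy among those that are Pareto optimal for action fairness and outcome fairness. Bian, Wang, Shi and Qi (2026) estimate this Pareto set in two stages, and their main theorem bounds the resulting regret by three inequalities. We show that one of the three is false as stated, even when every quantity is estimated without error. We then give a half-page elementary proof of the corrected theorem. For the original estimator, it gives the two valid inequalities with no condition on the tuning parameters, and the third with an extra term that our counterexample attains. If the second stage of the estimator is omitted, that term vanishes, and the entire original bound holds under the original hypotheses. The accompanying Hausdorff bound and convergence rates also fail as stated. We prove versions of them under additional conditions.
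\end{abstract}

\section{Introduction}\label{sec:intro}

A decision rule can treat two groups unequally through the actions it assigns or through the outcomes those actions produce. Reducing one disparity may enlarge the other. \citet{bian} therefore propose double fairness learning (DFL), which maximizes value over the set $\Pi_p$ of policies in a class $\Pi$ that are Pareto optimal for the two disparities. Their estimate $\wh\Pi_p$ of this set is built in two stages. The first keeps the near-minimizers of a weighted maximum of the disparities. The second keeps those survivors that nearly minimize their sum.

Their main result, Theorem 1, concerns the regret $\mu(\wh\pi)$ of the estimated policy. With $\eta$ the error of the value estimator and $H$ the Hausdorff distance between $\Pi_p$ and $\wh\Pi_p$, it asserts that
\begin{equation}\label{eq:claim}
-H\;\lesssim\;\mu(\wh\pi)\;\lesssim\;
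\min\Big\{\sup_{\Pi_p}|\eta|+H,\ \sup_{\Pi}|\eta|\Big\}.
\end{equation}
Their proof, the only one we know of, relies on the inclusion $\Pi_p\subseteq\wh\Pi_p$. It derives this from the lexicographic Tchebycheff characterization of $\Pi_p$ and a perturbation lemma for the optimal values of the two stages.

We do not prove \eqref{eq:claim} as printed, because \emph{the bound $\mu(\wh\pi)\lesssim\sup_\Pi|\eta|$ is false for their estimator}. The second stage can discard the best Pareto policy, and can even make the estimator inconsistent (Proposition~\ref{prop:counter}).

Our Theorem~\ref{thm:regret} is the corrected statement. It proves the other two inequalities for the unchanged estimator and supplies the term missing from the third. It also proves all of \eqref{eq:claim}, with no new hypothesis, once the second stage is omitted. The proof uses one identity and one choice of weight. It needs no characterization of the Pareto set, no perturbation lemma and no cited result.

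\textbf{\textit{Related Literature}}. The framework is that of \citet{bian}. So are the use of Lipschitz continuity to pass between $\Pi_p$ and $\wh\Pi_p$, and the separation argument in Theorem~\ref{thm:set}. Our identity is the usual decomposition for empirical welfare maximization \citep{kitagawa}. Choosing a Tchebycheff weight that equalizes the objectives is classical \citep{bowman,steuer}; we make this choice directly on the grid. \citet{viviano} use a grid and a slack to cover a Pareto set by a single stage of linear scalarization, and our one-stage estimator is the Tchebycheff analogue of theirs. \citet{sukenik} bound estimation error uniformly over scalarizations. They also show that an empirical Pareto point can be far from the true front, a result related to our Proposition~\ref{prop:impossible}. The sensitivity of lexicographic problems to tolerances is known in optimization; see \citet{nefedov} and, for bounds on how far a first-stage tolerance lowers the second-stage optimum, \citet{jiang}. What we add is the shortened argument, the counterexamples and the correction.

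\textbf{\textit{Organization}}. Section~\ref{sec:pre} fixes notation and Section~\ref{sec:dfl} defines the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses them. The Supplemental Materials contain the counterexamples and all proofs. The proof of the main theorem is Section~\ref{app:main}.

\section{Preliminary}\label{sec:pre}

We observe $n$ independent copies of $(S,X,A,R^{(1)},R^{(2)})$. Here $S\in\{0,1\}$ is a sensitive attribute, $X\in\mathbb R^d$ a covariate and $A\in\{0,1\}$ an action. The conditional means of the reward $R^{(1)}$ and the fairness outcome $R^{(2)}$ are $r(s,x,a)$ and $f(s,x,a)$, with estimators $\wh r$ and $\wh f$. We write $\Pn$ for the sample average and $\|g\|_{\mathcal Q}=\sup_{\pi\in\mathcal Q}|g(\pi)|$.

\subsection{Policy Learning}

A policy $\pi\in\Pi$ takes action $1$ with probability $\pi(s,x)$. For a function $g(s,x,a)$, put
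\[
g^\pi(s,x)=\pi(s,x)g(s,x,1)+\{1-\pi(s,x)\}g(s,x,0).
\]
The value, its estimator and the evaluation error are
\[
V(\pi)=\E\, r^\pi(S,X),\qquad \wh V(\pi)=\Pn\,\wh r^{\,\pi}(S,X),\qquad \eta=\wh V-V.
\]
Policies are compared in total variation: $\dtv(\pi,\pi')=\sup_{s,x}|\pi(s,x)-\pi'(s,x)|$.

\subsection{Fairness Notions}

Action and outcome unfairness are measured by arbitrary functions $\Delta_1,\Delta_2\ge0$ on $\Pi$, whose sum $\Delta$ is at most a constant $B$. Boundedness of the metrics is also used by \citet[Lemma 1]{bian}. Let $\wh\Delta_1,\wh\Delta_2$ be any estimators, let $\wh\Delta$ be their sum, and set
\[
\eps=\|\wh\Delta_1-\Delta_1\|_\Pi+\|\wh\Delta_2-\Delta_2\|_\Pi .
\]

\begin{example}[Equal Opportunity and Counterfactual Fairness]\label{ex:metrics}
Both pairs of metrics in \citet{bian} have the form
\[
\Delta_1(\pi)=\E\{\pi(W)-\pi(W')\}^2,\qquad
\Delta_2(\pi)=\E\{f^\pi(W)-f^\pi(W')\}^2 .
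\]
Equal opportunity takes $W=(1,X)$ and $W'=(0,X)$. Counterfactual fairness takes $W=(S,X)$ and $W'=(S',X')$, where $S'=1-S$ and $X'$ is the covariate the subject would have had in group $S'$. The estimators replace $\E$, $f$ and $W'$ by $\Pn$, $\wh f$ and an estimate $\wh W'$. Under equal opportunity $\wh W'=W'$. If $|f|\le\Rm$, we may take $B=1+4\Rm^2$.
\end{example}

\section{Double Fairness Learning}\label{sec:dfl}

\begin{defi}[Pareto Fairness Set]
A policy $\pi'$ dominates $\pi$ if $\Delta_j(\pi')\le\Delta_j(\pi)$ for $j=1,2$, with strict inequality for some $j$. The set $\Pi_p$ consists of the members of $\Pi$ that no member of $\Pi$ dominates.
\end{defi}

The target $\pi^*$ maximizes $V$ over $\Pi_p$. For $\alpha\in(0,1)$, let
\[
M_\alpha=\max\{\alpha\Delta_1,(1-\alpha)\Delta_2\},\qquad
\wh M_\alpha=\max\{\alpha\wh\Delta_1,(1-\alpha)\wh\Delta_2\}.
\]
Then $\|\wh M_\alpha-M_\alpha\|_\Pi\le\eps$ and $\|\wh\Delta-\Delta\|_\Pi\le\eps$. Fix a grid $\Omega\subset(0,1)$ of $K$ points such that every point of $(0,1)$, and hence of $[0,1]$, is within $1/K$ of $\Omega$. For slack parameters $\kappa>0$ and $\tau\in[\kappa,\infty]$, the two stages are
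\begin{align*}
\wh\Lambda_\alpha&=\Big\{\pi\in\Pi:\ \wh M_\alpha(\pi)\le\inf_\Pi\wh M_\alpha+\kappa\Big\},\\
\wh\Pi_p&=\bigcup_{\alpha\in\Omega}\Big\{\pi\in\wh\Lambda_\alpha:\ \wh\Delta(\pi)\le\inf_{\wh\Lambda_\alpha}\wh\Delta+\tau\Big\}.
\end{align*}
The estimated policy $\wh\pi$ maximizes $\wh V$ over $\wh\Pi_p$. The choice $\tau=\kappa$ is Algorithm 1 of \citet{bian}, and $\tau=\infty$ omits the second stage. As in that paper, the optimizers we name are assumed to exist.

\section{Theoretical Results}\label{sec:theory}

The regret is $\mu(\wh\pi)=V(\pi^*)-V(\wh\pi)$, which may have either sign. Define
\[
H=\max\Big\{\sup_{\pi\in\Pi_p}\dtv(\pi,\wh\Pi_p),\ \sup_{\pi\in\wh\Pi_p}\dtv(\pi,\Pi_p)\Big\},
\qquad D=\dtv(\pi^*,\wh\Pi_p)\le H .
\]

\begin{assumption}[Bounded Outcomes]\label{a:bounded}
$|r|,|\wh r|,|f|,|\wh f|\le\Rm$.
\end{assumption}

\citet{bian} assert \eqref{eq:claim} for $\tau=\kappa$ under Assumption~\ref{a:bounded} and the condition
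\begin{equation}\label{eq:theirs}
\kappa\ge C\max\{\eps,K^{-1}\},
\end{equation}
where $C$ is a sufficiently large constant. For $C\ge2+B$, this implies
\begin{equation}\label{eq:slack}
\kappa\ge2\eps+B/K .
\end{equation}

\begin{theorem}[Regret Bound]\label{thm:regret}
Let Assumption~\ref{a:bounded} hold.

(a) For every sample and every choice of $\kappa$, $\tau$ and $\Omega$,
\[
-2\Rm H\le\mu(\wh\pi)\le
\min\big\{2\|\eta\|_{\Pi_p}+6\Rm H,\ \ 2\|\eta\|_\Pi+2\Rm D\big\}.
\]
(b) Under \eqref{eq:slack}, $\Pi_p\subseteq\bigcup_{\alpha\in\Omega}\wh\Lambda_\alpha$. Hence for $\tau=\infty$ we have $D=0$, and \eqref{eq:claim} holds in full.
\end{theorem}

Part (a) differs from \eqref{eq:claim} only by the term $2\Rm D$. For the original estimator this term cannot be removed, and its constant cannot be lowered.

\begin{prop}[Failure of Equal Slacks]\label{prop:counter}
For either notion in Example~\ref{ex:metrics}, there is a problem with $\Rm=1$, $\Pi_p=\Pi$, $\eps=0$ and $\eta\equiv0$ in which
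\[
\mu(\wh\pi)=2D\ge\sqrt\kappa-\tau
\]
for every sample, every grid and every $\kappa\le1/16$. After one policy is added to $\Pi$, we still have $\Pi_p=\Pi$ and $\eps=0$, and $\mu(\wh\pi)\ge1/2$ whenever $\tau<\sqrt\kappa\le1/4$.
\end{prop}

With $\tau=\kappa$ and $K\ge C/\kappa$, condition \eqref{eq:theirs} holds in the first problem. There \eqref{eq:claim} would give $\mu(\wh\pi)\le0$, whereas $\mu(\wh\pi)\ge\frac34\sqrt\kappa$.

We turn to the size of $H$. Let $M_\alpha^*=\inf_\Pi M_\alpha$ and
\[
\Lambda_\alpha(u)=\{\pi\in\Pi:M_\alpha(\pi)\le M_\alpha^*+u\},\qquad
\Delta_\alpha^*=\min_{\Lambda_\alpha(0)}\Delta .
\]
The next condition is that of \citet{bian}, with the convention $\inf\emptyset=\infty$.

\begin{assumption}[Separation]\label{a:sep}
Put $\Pi_\delta=\{\pi\in\Pi:\dtv(\pi,\Pi_p)>\delta\}$. There is $c>0$ such that, for each $\delta>0$ and $\alpha\in(0,1)$,
\[
\text{(i)}\ \ \inf_{\Pi_\delta}|\Delta-\Delta_\alpha^*|>c\delta
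\qquad\text{or}\qquad
\text{(ii)}\ \ \inf_{\Pi_\delta}|M_\alpha-M_\alpha^*|>c\delta .
\]
\end{assumption}

Their Theorem 2 asserts that this gives $H\lesssim\kappa$. Proposition~\ref{prop:counter} refutes that as well, since there $\Pi_\delta$ is empty and $H\ge D\ge\frac38\sqrt\kappa$. No change of estimator can rescue both of their theorems.

\begin{prop}[Incompatibility]\label{prop:impossible}
Consider any procedure that uses the sample, $\wh r$, $\wh f$, $\kappa$ and $K$ to return a set $\wh\Pi_p\subseteq\Pi$ and a policy $\wh\pi\in\wh\Pi_p$. Suppose that $\mu(\wh\pi)\lesssim\|\eta\|_\Pi$ almost surely whenever Assumption~\ref{a:bounded} and \eqref{eq:theirs} hold. Then there is a fixed problem, satisfying Assumptions~\ref{a:bounded} and~\ref{a:sep} with $\eps=0$, in which $H\ge1/2$ almost surely for all $\kappa>0$ and $K\ge C/\kappa$.
\end{prop}

An additional condition is therefore needed. One option is to require alternative (ii) throughout. Another is to control how far a first-stage survivor can undercut a Pareto policy, as measured by
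\[
\omega(u)=\sup\big\{\Delta(\pi)-\Delta(\pi'):\ \alpha\in(0,1),\ \pi\in\Pi_p\cap\Lambda_\alpha(u),\ \pi'\in\Lambda_\alpha(u)\big\}.
\]

\begin{theorem}[Pareto Set Estimation]\label{thm:set}
Let Assumption~\ref{a:bounded} and \eqref{eq:slack} hold, and let $\tau\ge2\eps+\omega(\kappa+2\eps)$, which is automatic for $\tau=\infty$. Then $\Pi_p\subseteq\wh\Pi_p$, so \eqref{eq:claim} holds in full. Under Assumption~\ref{a:sep}, $H\le2\tau/c$. If alternative (ii) holds for all $\alpha$ and $\delta$, then $H\le2\kappa/c$.
\end{theorem}

\begin{remark}\label{rem:unchanged}
Suppose $\omega(u)\le Lu$ for some $L<1$. Then $\tau=\kappa$ is allowed once $\kappa\ge2\eps(1+L)/(1-L)$, so Theorems 1 and 2 of \citet{bian} hold for their unchanged estimator. In particular they hold when one policy minimizes both metrics, because then $\omega\equiv0$.
\end{remark}

\subsection{Equal Opportunity and Counterfactual Fairness Applications}

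We now specialize to Example~\ref{ex:metrics}, under the usual measurability conditions for empirical processes. The first two assumptions are those of \citet{bian}.

\begin{assumption}[Policy Class]\label{a:vc}
$\Pi$ is a VC-subgraph class of index $v$.
\end{assumption}

\begin{assumption}[Regression Errors]\label{a:nuis}
For all $s$ and $a$, $\Pn(\wh r-r)^2(s,X,a)=O_p(n^{-\gamma_1})$ and $\Pn(\wh f-f)^2(s,X,a)=O_p(n^{-\gamma_2})$.
\end{assumption}

\begin{assumption}[Counterfactual Covariates]\label{a:cf}
For some constant $m$, the following hold.

(i) $X'=X+\theta(S')-\theta(S)$. The estimate $\wh W'$ replaces $\theta$ by $\wh\theta$, where $\max_s\|\wh\theta(s)-\theta(s)\|_2=O_p(\sqrt{d/n})$.

(ii) $\wh f$ is $m$-Lipschitz in $x$, and $\max_a\Pn(\wh f-f)^2(W',a)=O_p(n^{-\gamma_2})$.

(iii) The translates $\pi^h(s,x)=\pi(s,x+(2s-1)h)$, for $\pi\in\Pi$ and $h\in\mathbb R^d$, form a VC-subgraph class of index $O(v+d)$. They satisfy $\E|\pi^h(W')-\pi(W')|\le m\|h\|_2$.
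\end{assumption}

Part (i) and the Lipschitz condition on $\wh f$ are used by \citet{bian}. The rate at $W'$ is an addition, and part (iii) replaces their mean-square continuity condition. We do not claim that these two follow from their assumptions.

\begin{theorem}[Rates]\label{thm:rates}
Let Assumptions~\ref{a:bounded}, \ref{a:vc} and~\ref{a:nuis} hold. For equal opportunity, put $a_n=\sqrt{v/n}+n^{-\gamma_2/2}$. For counterfactual fairness, impose Assumption~\ref{a:cf} and add $\sqrt{d/n}$ to $a_n$. Take a nonrandom $\kappa$ with $\kappa/a_n\to\infty$, and $K\ge2B/\kappa$.

(a) If $\tau=\infty$, then $\max\{\mu(\wh\pi),0\}=O_p(\sqrt{v/n}+n^{-\gamma_1/2})$.

(b) Let Assumption~\ref{a:sep} hold. Suppose either that $\tau=\infty$ and alternative (ii) always holds, or that $\omega(u)\le Lu$ for all $u$ and $\tau=(2L+1)\kappa$. Then $|\mu(\wh\pi)|=O_p(\kappa+n^{-\gamma_1/2})$.
\end{theorem}

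For fixed $v,d$ and $\gamma_2=1$, the choice $\kappa\asymp\sqrt{\log n/n}$ gives the rates asserted in Theorems 3 and 4 of \citet{bian}. For $\gamma_2<1$, our $\kappa$ and the rate in (b) exceed theirs by a factor that may diverge arbitrarily slowly. This ensures that \eqref{eq:slack} holds with probability tending to one.

\section{Discussion}\label{sec:disc}

The regret bound \eqref{eq:claim} requires only that the value be Lipschitz and that $\pi^*$ survive the screening. The first stage guarantees survival, and the second stage can undo it. Omitting the second stage has a price: the estimator may select a policy that ties with a Pareto policy in one metric and is worse in the other. The proof of Proposition~\ref{prop:impossible} shows that every procedure satisfying \eqref{eq:claim} pays this price in some problem. Theorem~\ref{thm:set} retains the second stage, but needs a bound on $\omega$ to set $\tau$.

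\begin{thebibliography}{9}

\bibitem[Bian et~al.(2026)]{bian}
Bian, Z., Wang, L., Shi, C. and Qi, Z. (2026). Double fairness policy learning: Integrating action fairness and outcome fairness in decision-making. arXiv:2601.19186.

\bibitem[Bowman(1976)]{bowman}
Bowman, V.~J. (1976). On the relationship of the Tchebycheff norm and the efficient frontier of multiple-criteria objectives. In \emph{Multiple Criteria Decision Making}. Springer.

\bibitem[Jiang et~al.(2022)]{jiang}
Jiang, R., Abolfazli, N., Mokhtari, A. and Yazdandoost Hamedani, E. (2022). A conditional gradient-based method for simple bilevel optimization with convex lower-level problem. arXiv:2206.08868.

\bibitem[Kitagawa and Tetenov(2018)]{kitagawa}
Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86, 591--616.

\bibitem[Nefedov(1983)]{nefedov}
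Nefedov, V.~N. (1983). On regularization of lexicographic problems by the method of minimum concessions. \emph{Zh. Vychisl. Mat. Mat. Fiz.}, 23, 1326--1340.

\bibitem[Steuer and Choo(1983)]{steuer}
Steuer, R.~E. and Choo, E.-U. (1983). An interactive weighted Tchebycheff procedure for multiple objective programming. \emph{Mathematical Programming}, 26, 326--344.

\bibitem[S\'uken\'ik and Lampert(2022)]{sukenik}
S\'uken\'ik, P. and Lampert, C.~H. (2022). Generalization in multi-objective machine learning. arXiv:2208.13499.

\bibitem[van der Vaart and Wellner(1996)]{vw}
van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Viviano and Bradic(2023)]{viviano}
Viviano, D. and Bradic, J. (2023). Fair policy targeting. \emph{Journal of the American Statistical Association}. arXiv:2005.12395.

\end{thebibliography}

\newpage
\appendix
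\begin{center}
{\Large\bf Supplemental Materials}
\end{center}

\section{Additional Results}

\subsection{Limitation of Equal Slacks: Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
Let $S\sim\mathrm{Ber}(1/4)$, $A\sim\mathrm{Ber}(1/2)$ and $X\sim N(0,1)$ be independent. Take
\[
\wh r=r=-(2s-1)(2a-1),\qquad \wh f=f=s-a,\qquad
\pi_t(s,x)=\tfrac12+t\big(s-\tfrac12\big),
\]
and $\Pi=\{\pi_t:0\le t\le1\}$. Nothing depends on $x$, and $r^{\pi_t}\equiv-t$. So for every sample, and under either fairness notion,
\[
\wh V(\pi_t)=V(\pi_t)=-t,\qquad
\wh\Delta_1(\pi_t)=\Delta_1(\pi_t)=t^2,\qquad
\wh\Delta_2(\pi_t)=\Delta_2(\pi_t)=(1-t)^2 .
\]
Thus $\Pi_p=\Pi$ and $\pi^*=\pi_0$.

Put $u=\sqrt\kappa\le1/4$, and suppose that $\pi_t\in\wh\Lambda_\alpha$ with $t<u$. Then $\pi_u\in\wh\Lambda_\alpha$ too, because
\[
\alpha u^2\le\kappa\qquad\text{and}\qquad(1-\alpha)(1-u)^2\le M_\alpha(\pi_t).
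\]
If $\pi_t$ also passes the second stage at $\alpha$, then
\[
\tau\ge\Delta(\pi_t)-\Delta(\pi_u)=2(u-t)(1-u-t)\ge u-t .
\]
Hence the least $t$ with $\pi_t\in\wh\Pi_p$ satisfies $t\ge\sqrt\kappa-\tau$. For this $t$ we have $\wh\pi=\pi_t$, $\mu(\wh\pi)=t$ and $D=t/2$.

Now add the policy $\pi\equiv1$. It has the same metrics as $\pi_0$, so it is Pareto optimal, and it is discarded when $\tau<\sqrt\kappa$. Its value is $\E(1-2S)=1/2$, while every $\pi_t$ has value at most $0$.
\end{proof}

This example also meets the hypotheses of Theorems 3 and 4 of \citet{bian}. The class lies in the span of $1$ and $s$, the regression errors vanish, and the conditions involving $x$ are trivial. With their choice $\tau=\kappa\asymp\sqrt{\log n/n}$, the regret is at least of order $(\log n/n)^{1/4}$, and at least $1/2$ for the enlarged class. Their asserted rate is $\sqrt{\log n/n}$.

The step that fails is the second assertion of their Lemma 1, whose proof is omitted there as analogous to the first. It says that each $\Delta_\alpha^*$ is within $O(\eps+K^{-1})$ of $\inf_{\wh\Lambda_\beta}\wh\Delta$ for some $\beta\in\Omega$. In the example, $\Delta_\alpha^*\to1$ as $\alpha\to1$. But by the argument above and its mirror image, every $\wh\Lambda_\beta$ contains some $\pi_t$ with $u\le t\le1-u$. Therefore $\inf_{\wh\Lambda_\beta}\wh\Delta\le1-\sqrt\kappa$ for all $\beta$.

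\subsection{Limitation of Any Estimator: Proof of Proposition~\ref{prop:impossible}}

\begin{proof}
We use a standard two-point argument. Keep $S,X,A$ and $\pi_t$ from Section~\ref{app:counter}, and let $\Pi=\{\pi_0,\pi_1\}$. Let $R^{(1)}=(2S-1)(2A-1)$ and $\wh r=r$, so that $\wh V(\pi_t)=V(\pi_t)=t$. For $\lambda\in[0,1)$, let $R^{(2)}\in\{-1,1\}$ have conditional mean $\lambda(S-A)$, and take $\wh f=0$. The metrics of $\pi_0$ and $\pi_1$ are $(0,\lambda^2)$ and $(1,0)$, and $\eps=\lambda^2$.

Given $\kappa$ and $K\ge C/\kappa$, choose $\lambda\in(0,1)$ with $C\lambda^2\le\kappa$. Then \eqref{eq:theirs} holds, $\pi^*=\pi_1$ and $\eta\equiv0$, so the hypothesis forces $\wh\pi=\pi_1$ almost surely. The laws of the sample under $\lambda$ and under $0$ have the same null sets. Hence $\wh\pi=\pi_1$ almost surely under $\lambda=0$ as well.

For $\lambda=0$ we have $\Pi_p=\{\pi_0\}$, so $H\ge\dtv(\pi_0,\pi_1)=1/2$. Assumption~\ref{a:sep}(i) holds there with $c=1$, since $\Delta(\pi_1)-\Delta_\alpha^*=1$ for every $\alpha$.
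\end{proof}

\section{Proofs and Auxiliary Lemmas}

\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:main}

\begin{proof}
(a) If $|g|\le\Rm$, then $|g^\pi-g^{\pi'}|\le2\Rm|\pi-\pi'|$. So $V$ and $\wh V$ are $2\Rm$-Lipschitz in $\dtv$, and $\eta$ is $4\Rm$-Lipschitz. Since $\dtv(\wh\pi,\Pi_p)\le H$,
\[
V(\wh\pi)\le V(\pi^*)+2\Rm H,\qquad
\eta(\wh\pi)\le\|\eta\|_{\Pi_p}+4\Rm H .
\]
The first inequality is the lower bound. Since $\wh\pi$ maximizes $\wh V$ over a set at distance $D$ from $\pi^*$,
\[
\mu(\wh\pi)=\eta(\wh\pi)-\eta(\pi^*)+\{\wh V(\pi^*)-\wh V(\wh\pi)\}
\le\eta(\wh\pi)-\eta(\pi^*)+2\Rm D .
\]
The right side is at most $2\|\eta\|_\Pi+2\Rm D$. As $D\le H$, it is also at most $2\|\eta\|_{\Pi_p}+6\Rm H$.

(b) Let $\pi\in\Pi_p$, $p=\Delta_1(\pi)$ and $q=\Delta_2(\pi)$. Pick $\alpha\in\Omega$ within $1/K$ of $q/(p+q)$, or any $\alpha\in\Omega$ if $p=q=0$. Then $|\alpha p-(1-\alpha)q|\le B/K$. Every $\pi'\in\Pi$ has $\Delta_1(\pi')\ge p$ or $\Delta_2(\pi')\ge q$, so
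\[
M_\alpha(\pi')\ge\min\{\alpha p,(1-\alpha)q\}\ge M_\alpha(\pi)-B/K .
\]
Thus $\wh M_\alpha(\pi)\le\wh M_\alpha(\pi')+2\eps+B/K$ for all $\pi'$, and \eqref{eq:slack} gives $\pi\in\wh\Lambda_\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:set}}

\begin{proof}
Since $\kappa\ge2\eps$, we have $\Lambda_\alpha(0)\subseteq\wh\Lambda_\alpha\subseteq\Lambda_\alpha(\kappa+2\eps)$. The condition on $\tau$ therefore gives
\begin{equation}\label{eq:undercut}
\Delta(\pi)-\Delta(\pi')\le\tau-2\eps
\qquad\text{for }\pi\in\Pi_p\cap\wh\Lambda_\alpha,\ \pi'\in\wh\Lambda_\alpha .
\end{equation}
So a Pareto policy that passes the first stage also passes the second. By Theorem~\ref{thm:regret}(b), $\Pi_p\subseteq\wh\Pi_p$. Hence $D=0$ and $H=\sup_{\pi'\in\wh\Pi_p}\dtv(\pi',\Pi_p)$.

Let $\pi'$ pass both stages at $\alpha$, and let $\pi$ minimize $\Delta$ over $\Lambda_\alpha(0)$. Then $\pi\in\Pi_p$, since a policy dominating it would lie in $\Lambda_\alpha(0)$ and have smaller $\Delta$. Also $\pi\in\wh\Lambda_\alpha$. By \eqref{eq:undercut} and the definition of the two stages,
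\[
-\tau\le\Delta(\pi')-\Delta_\alpha^*\le\tau+2\eps\le2\tau,\qquad
0\le M_\alpha(\pi')-M_\alpha^*\le2\kappa\le2\tau .
\]
For finite $\tau$, both alternatives of Assumption~\ref{a:sep} thus exclude $\pi'$ from $\Pi_{2\tau/c}$. For any $\tau$, alternative (ii) excludes it from $\Pi_{2\kappa/c}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

We use two results of \citet[Theorems 2.6.7 and 2.14.1]{vw}. Let $N(\delta,\mathcal F)$ be the supremum of the $L_2(Q)$ covering numbers of $\mathcal F$ at radius $\delta$, over finitely supported probability measures $Q$. First, a $[0,1]$-valued VC-subgraph class $\mathcal G$ of index $k$ has $\log N(\delta,\mathcal G)\lesssim k\log(e/\delta)$ for $0<\delta<1$. Second, a class $\mathcal F$ bounded by $1$ satisfies
\[
\E\sup_{g\in\mathcal F}|(\Pn-\E)g|\lesssim n^{-1/2}\int_0^1\sqrt{1+\log N(\delta,\mathcal F)}\,d\delta .
\]

\begin{lemma}[Uniform Convergence]\label{lem:uniform}
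Let $\mathcal G$ be as above, and let $\Pn$ average over independent copies of a pair $(Z,Z')$. Let $\phi(z,z',p,q)$ be nonrandom, bounded by $\ell$, and $\ell$-Lipschitz in each of $p,q\in[0,1]$. Then
\[
\E\sup_{g,g'\in\mathcal G}\big|(\Pn-\E)\,\phi\big(Z,Z',g(Z),g'(Z')\big)\big|\lesssim\ell\sqrt{k/n}.
\]
\end{lemma}

\begin{proof}
Rescale so that $\ell=1$. Given $Q$, take a $\delta/2$-net of $\mathcal G$ under each of its two marginals. Pairs from these nets give a $\delta$-net of the displayed class. Its log covering number is thus $O(k\log(e/\delta))$, and the entropy integral is $O(\sqrt k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
The integrands defining $V$, $\Delta_1$ and $\Delta_2$ all have the form in Lemma~\ref{lem:uniform}. Replacing $\E$ by $\Pn$ in them therefore costs $O_p(\sqrt{v/n})$, uniformly over $\Pi$. Replacing $r$ by $\wh r$ then costs at most $\Pn\sum_{s,a}|\wh r-r|(s,X,a)$. By the Cauchy--Schwarz inequality,
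\[
\|\eta\|_\Pi=O_p\big(\sqrt{v/n}+n^{-\gamma_1/2}\big).
\]
Squaring is Lipschitz on bounded intervals. So replacing $(f,W')$ by $(\wh f,\wh W')$ changes each empirical metric by at most a constant times
\[
\Pn\sum_a|\wh f(W,a)-f(W,a)|
+\Pn\sum_a|\wh f(\wh W',a)-f(W',a)|
+\sup_{\pi\in\Pi}\Pn|\pi(\wh W')-\pi(W')| .
\]
The first term is $O_p(n^{-\gamma_2/2})$. Under equal opportunity so is the second, and the third vanishes.

Under counterfactual fairness, put $\wh h=(\wh\theta-\theta)(1)-(\wh\theta-\theta)(0)$. Then $\wh W'=(S',X'+(2S'-1)\wh h)$ and $\|\wh h\|_2=O_p(\sqrt{d/n})$. By Assumption~\ref{a:cf}(ii), the second term is at most $2m\|\wh h\|_2+O_p(n^{-\gamma_2/2})$. By Assumption~\ref{a:cf}(iii) and Lemma~\ref{lem:uniform}, the third is at most
\[
m\|\wh h\|_2+\sup_{\pi,h}\Big|(\Pn-\E)\,|\pi^h(W')-\pi(W')|\Big|
=O_p\big(\sqrt{(v+d)/n}\big).
\]

In both cases $\eps=O_p(a_n)$, so \eqref{eq:slack} holds with probability tending to one. On that event, Theorem~\ref{thm:regret} gives (a). For (b), note that $\omega(u)\le Lu$ implies $2\eps+\omega(\kappa+2\eps)\le(2L+1)\kappa$. Theorem~\ref{thm:set} thus gives $H\lesssim\kappa$ in either case, and Theorem~\ref{thm:regret}(a) gives $|\mu(\wh\pi)|\lesssim\kappa+\|\eta\|_\Pi$.
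\end{proof}

\end{document}
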